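# FOURIER NETWORKS WITH MORE THAN TWO LABELS: PHASE VORTICES AND POWER-LAW CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wide layer of sine neurons with frozen Gaussian frequencies is expected to learn a sum of Gaussian bumps centered at the training points. This is the reason for using such "Fourier networks" to detect out-of-distribution inputs. We show that this picture is correct for two labels and fails for three or more, because all outputs must share the phase of each neuron. With any positive weight decay, gradient flow converges almost surely, and its wide limit minimizes a loss regularized by a nuclear norm of the Fourier coefficients. For almost every training set in dimension $d\ge2$, the learned phases contain a vortex. The logits then decay no faster than $|x|^{-1-d/2}$ and are not integrable. Large initialization does not give a nearest neighbor classifier either. With ten balanced labels, the share of the squared logits located away from the training points tends to $187/630$.

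## 1 INTRODUCTION

A classifier used for out-of-distribution detection should lose confidence as its input moves away from the training data. ReLU networks generally do not (Hein et al., 2019). The paper *Fourier Networks for Uncertainty Estimates and Out-of-Distribution Detection*, cited below as (FN), proposes sine activations as a remedy.

The theory in (FN) concerns one infinitely wide layer with frozen Gaussian frequencies and with trained phases and output weights. For one training point, the output becomes a Gaussian bump. For a finite training set, it tends to zero at infinity, assuming that training converges. Based on this and on experiments, (FN) describes Fourier networks with large initialization as close to nearest neighbor classifiers.

Both theoretical statements concern a single output, while the classification experiments use three to ten labels. So we ask: **does the number of labels change what a Fourier network learns?**

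For random Fourier features with frozen phases, it does not. These give a kernel machine for any number of outputs (Rahimi & Recht, 2007; Brault et al., 2016). We know of no earlier description of the limit when trained phases are shared between outputs. Other related work is discussed in appendix A.

We find three problems that begin at three labels:

- Each neuron can fit only one axis of an ellipse, so the limit is no longer the Gaussian kernel machine.
- Where this ellipse is a circle, the phase is singular. This replaces Gaussian decay by a power-law lower bound.
- Additional bumps appear away from the training points and persist for arbitrarily large initialization.

Sections 2 to 4 treat these problems for networks with weight decay and an output bias, with no assumption that training converges. Section 5 returns to the setting of (FN), which has neither. All proofs are in the appendices.

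## 2 PROBLEM: ONE PHASE FOR ALL LABELS

Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct points with labels $y_k\in\{1,\dots,K\}$, where $K\ge2$ and every label occurs. The frequencies $w_1,w_2,\dots$ are sampled independently from the density $\rho$ of $\mathcal N(0,\sigma^2I)$ and then frozen. The logits are $f(x)+\beta$, where

$$f(x)=\frac1N\sum_{j=1}^N u_j\cos(w_j\cdot x+b_j),\qquad u_j,\beta\in\mathbb R^K.$$

Using sine instead only shifts the phases. We draw the initial $(u,b,\beta)$ from any density, independently of the frequencies, and run gradient flow on

$$J=L(f,\beta)+\frac{\lambda}{2N}\sum_j|u_j|^2.$$

Here $\lambda>0$, and $L$ is the cross-entropy summed over the training set. Far from the data we want $f$ to be small, so that the prediction returns to the default $\operatorname{softmax}(\beta)$.

We first look at one neuron. It interacts with the others through the residuals

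$$c_k=\lambda^{-1}\big(\mathbf e_{y_k}-\operatorname{softmax}(f(x_k)+\beta)\big).\tag{1}$$

For any $c=(c_1,\dots,c_n)$, put

$$E_c(w)=\sum_kc_ke^{iw\cdot x_k}\in\mathbb C^K,\qquad Q_c(w)=E_c(w)\cdot E_c(w)\in\mathbb C.$$

The dot product is bilinear, so $|E|^2=E\cdot\bar E$.

At a critical point, a neuron with frequency $w$ and phase $b$ has output weight $g(b)=\Re(e^{ib}E_c(w))$. As $b$ varies, this vector traces an ellipse, with

$$|g(b)|^2=\tfrac12\big(|E_c|^2+\Re(e^{2ib}Q_c)\big).\tag{2}$$

We will show that all but a bounded number of neurons select a major axis, where $e^{2ib}Q_c\ge0$. If $Q_c(w)\neq0$, such a neuron computes $\Re(\alpha_c(w)e^{-iw\cdot x})$, where

$$\alpha_c=\frac12\Big(E_c+\frac{Q_c}{|Q_c|}\bar E_c\Big).\tag{3}$$

We read $Q_c/|Q_c|$ as $0$ at zeros of $Q_c$. Averaging over the frequencies gives

$$F_c(x)=\int\alpha_c(w)e^{-iw\cdot x}\rho(w)\,dw.$$

To describe what this function optimizes, identify $\alpha\in\mathbb C^K$ with the real $K\times2$ matrix $[\Re\alpha,\Im\alpha]$. Let $\|\alpha\|_*$ be its nuclear norm, the sum of its singular values. For real-valued $f=\int\alpha(w)e^{-iw\cdot x}\rho(w)\,dw$, define

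$$\|f\|^2=\int\|\alpha(w)\|_*^2\,\rho(w)\,dw.$$

With $|\alpha|$ in place of $\|\alpha\|_*$, this would be the norm of the Gaussian kernel.

**Proposition 1**: With probability one, gradient flow converges for every $N$. As $N\to\infty$, the trained functions converge locally uniformly to the unique minimizer $F$ of

$$\min_\beta L(f,\beta)+\frac\lambda2\|f\|^2.$$

We have $F=F_c$, where the residuals $c_k$ of $F$ sum to zero and span a space of dimension $K-1$. ∎

For $K=2$, all residuals are parallel. The ellipse is then a segment, $\alpha_c=E_c$, and we get the expected answer

$$F(x)=\sum_kc_kG_\sigma(x-x_k),\qquad G_\sigma(x)=e^{-\sigma^2|x|^2/2}.$$

For $K\ge3$, the minor axis is lost. Since $F$ is deterministic, averaging an ensemble of wide networks does not restore it.

## 3 PROBLEM: SLOW DECAY AWAY FROM THE DATA

As in (FN), the Riemann–Lebesgue lemma gives $F(x)\to0$ at infinity. The rate depends on the smoothness of (3).

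Call $w_0$ a **vortex** if $Q_c(w_0)=0$ and $dQ_c(w_0):\mathbb R^d\to\mathbb C$ is onto. The ellipse at a vortex is a circle. Arbitrarily close frequencies then select very different phases, so $\alpha_c$ is discontinuous.

Training could conceivably choose residuals that avoid all vortices. We show that it cannot. A reflection of a triangle of residuals gives a zero when the $n$ numbers $w\cdot x_k$ are treated as independent variables. An argument with integrals over an algebraic variety then moves this zero to an actual frequency.

Call the training points **generic** if their $nd$ coordinates are algebraically independent over $\mathbb Q$. This holds almost surely whenever they have a joint density. Write $A_R=\{R\le|x|\le2R\}$.

**Proposition 2**: Let $d\ge2$ and $K\ge3$, and let the points be generic. For every labeling and all $\sigma,\lambda>0$, there is a vortex. There is also a constant $C>0$ such that, for all large $R$,

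$$\int_{A_R}|F|^2\,dx\ge\frac C{R^2},\qquad \int_{A_R}|F|\,dx\ge C,\qquad \max_{A_R}|F|\ge\frac C{R^{1+d/2}}.\tag{4}$$

The first bound is sharp. For any three non-collinear points with three labels, (4) holds and $\int_{A_R}|F|^2dx=O(R^{-2})$. ∎

Suppose that a detector accepts inputs with $|F(x)|>\delta$. For two labels, the accepted volume is $O(\log^{d/2}(1/\delta))$ as $\delta\to0$. Under Proposition 2, it is not $O(\delta^{-1+\epsilon})$ for any $\epsilon>0$, because its integral over $\delta$ equals $\int|F|=\infty$.

## 4 PROBLEM: "GHOSTS" OF THE TRAINING POINTS

One might hope that narrow bumps, obtained by taking $\sigma$ large, remove the effect. However, (3) is nonlinear in the waves $e^{iw\cdot x_k}$. Products of these waves produce bumps at the points

$$x_\nu=\sum_k\nu_kx_k,\qquad \nu\in\mathbb Z^n,\quad\sum_k\nu_k=1.$$

An example is $x_1+x_2-x_3$. We call $x_\nu$ a **ghost** if it is not a training point. The total weight of the ghosts can be computed exactly.

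**Proposition 3**: Take generic points with $m$ points per label. As $\sigma\to\infty$, the probability measure with density proportional to $|F|^2$ converges weakly to an atomic measure on the points $x_\nu$. The mass $\Delta_{K,m}$ of the ghosts depends only on $K$ and $m$. It is zero for $K=2$ and positive for $K\ge3$, and

$$\lim_{m\to\infty}\Delta_{K,m}=\frac12\Big(1-\int_0^1(1-t^2)^{K/2-1}\,dt\Big).\qquad∎$$

| Number of labels | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Limiting mass of the ghosts | $0$ | $\frac12-\frac\pi8$ | $\frac16$ | $\frac{187}{630}\approx0.297$ | $\frac12$ |

## 5 TRAINING WITHOUT WEIGHT DECAY

We now take infinite width and remove both weight decay and output bias. Each neuron starts with independent $w\sim\rho$, centered isotropic Gaussian $u$, and uniform $b$. It follows

$$\dot u=\sum_kr_k\cos(w\cdot x_k+b),\qquad \dot b=-\sum_k(r_k\cdot u)\sin(w\cdot x_k+b),$$

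where $r_k=\mathbf e_{y_k}-\operatorname{softmax}f_t(x_k)$ and $f_t(x)=\mathbb E[u\cos(w\cdot x+b)]$.

We say that **training converges** if almost every phase converges and the direction of $(r_1,\dots,r_n)$ converges. The first condition is the one in (FN). A condition of the second kind is used by Chizat & Bach (2020).

**Proposition 4**: If training converges, then a positive rescaling of $f_t$ converges uniformly to some $F_c\ne0$. The function $F_c/\|F_c\|$ is the unique maximizer on $\{\|f\|\le1\}$ of the margin

$$M(f)=\min_{k,\ l\ne y_k}\big(f(x_k)_{y_k}-f(x_k)_l\big).$$

Moreover:

(a) For three labels at the corners of an equilateral triangle, training does converge, and $F_c$ satisfies all the bounds of Proposition 2.

(b) Take $K\ge3$ and generic points with $m$ points per label. Along values of $\sigma$ for which training converges, Proposition 3 holds for $F_c$. If $d\ge2$, then (4) holds for all sufficiently large such $\sigma$. ∎

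## 6 CONCLUSION

We determined the wide limit of Fourier networks with frozen frequencies for any number of labels. From three labels on, it differs from the Gaussian kernel machine in three ways:

- **Shared phases:** The regularizer is a nuclear norm at each frequency.
- **Slow decay:** Vortices force power-law lower bounds for almost every training set.
- **Ghosts:** A fixed share of the squared logits stays away from the training points as the initialization grows.

Freezing the phases at uniform random values removes all three effects, since the layer then consists of ordinary random Fourier features.

Our results concern one hidden layer, and we have not measured their effect on detection benchmarks. The constant in (4) and the height of an individual ghost may be small. Without weight decay, we have not proved that training converges on general data.

## A MORE RELATED WORKS

Chizat & Bach (2018) show that limits of infinite-width training are globally optimal. Petit et al. (2026) extend this to bounded activations with vector outputs under a non-degeneracy condition. Both assume convergence and train all hidden weights. Here the distribution of frequencies is fixed, and Proposition 1 proves convergence.

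Nuclear norms arise from weight decay in matrix factorization (Srebro et al., 2004). Our count of exceptional neurons is a second-order relative of the Shapley–Folkman bounds of Zhang et al. (2018). It uses a dimension count like that of Boumal et al. (2016).

The ellipse (2) and the zeros of $E\cdot E$ are classical in optics, where they describe circular polarization (Nye, 1983; Berry & Dennis, 2001). Singularities of codimension two also cause the slow decay of Wannier functions (Monaco et al., 2016). There they are forced by a Chern number. Our contribution is to show that training produces the field (3) and cannot avoid its singularities.

## B PROOF OF PROPOSITION 1

Write $\langle c,f\rangle=\sum_kc_k\cdot f(x_k)$.

**Lemma 1:** If $c\ne0$, then $Q_c\ne0$ almost everywhere, and

$$\langle c,f\rangle\le\|f\|\,\|F_c\|.$$

Equality holds exactly when $f$ is a nonnegative multiple of $F_c$.

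**Proof:** Choose a vertex $x_k$ of the convex hull of the points with nonzero residual. The coefficient of $e^{2iw\cdot x_k}$ in $Q_c$ is $|c_k|^2>0$. So $Q_c$ is a nonzero analytic function, and its zero set is null.

By (2), the singular values $s\ge s'$ of $E_c$ satisfy

$$s^2=\tfrac12(|E_c|^2+|Q_c|),\qquad s'^2=\tfrac12(|E_c|^2-|Q_c|).$$

Where $Q_c\ne0$, we have $s>s'$. The leading term of the singular value decomposition is then $g(b)e^{-ib}=\alpha_c$, with $b$ maximizing (2). In particular $\|\alpha_c\|_*=s$.

Duality of the nuclear and operator norms gives $\Re(\alpha\cdot\bar E_c)\le s\|\alpha\|_*$. Since $s>s'$, equality holds exactly for nonnegative multiples of $\alpha_c$. Now use $\langle c,f\rangle=\int\Re(\alpha\cdot\bar E_c)\rho$ and Cauchy–Schwarz. ∎

We also use the extended continuous mapping theorem, in the following form. Suppose that probability measures $\mu_N$ converge weakly to $\mu$ and that the functions $h_N$ are uniformly bounded. Suppose also that, for $\mu$-almost every $z$, $z_N\to z$ implies $h_N(z_N)\to h(z)$. Then $\int h_Nd\mu_N\to\int h\,d\mu$.

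**Step 1: Convergence at finite width.** Regard the phases as points on a circle. The decreasing function $J$ bounds the $u_j$. Since every label occurs, it also bounds the differences between coordinates of $\beta$. Their sum is conserved. So the trajectory is relatively compact, and a relatively compact trajectory of an analytic gradient flow converges to a critical point (Łojasiewicz, 1984).

Theorem 2 of Lee et al. (2017) concerns a $C^1$ self-map of a manifold with everywhere invertible differential. It says that only a null set of orbits converges to fixed points having an eigenvalue of modulus greater than one. Applied to the time-one map, it shows that the Hessian of $J$ at our limit is almost surely positive semidefinite.

**Step 2: At most $nK$ neurons select a minor axis.** At this limit, define $c$ by (1). Put $g_j(b)=\Re(e^{ib}E_c(w_j))$ and $v_j=g_j'(b_j)$. The critical point equations are

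$$\sum_kc_k=0,\qquad u_j=g_j(b_j),\qquad u_j\cdot v_j=0.$$

Since $e^{ib_j}E_c(w_j)=u_j-iv_j$, we obtain

$$e^{2ib_j}Q_c(w_j)=|u_j|^2-|v_j|^2.$$

Call neuron $j$ bad if this number is negative. Move each bad neuron in the direction $(\delta u_j,\delta b_j)=t_j(v_j,1)$. If there are more than $nK$ bad neurons, some nonzero choice of $(t_j)$ leaves all $f(x_k)$ unchanged to first order.

In that direction, the Hessian of the cross-entropy with respect to the logits contributes nothing. So $J$ has the same second derivative as

$$\frac\lambda N\sum_j\Big(\tfrac12|u_j|^2-u_j\cdot g_j(b_j)\Big),$$

with $c$ held fixed. Using $g_j''=-g_j$, this derivative is $\frac\lambda N\sum_jt_j^2(|u_j|^2-|v_j|^2)<0$. This contradicts Step 1.

**Step 3: The wide limit.** Let $f_N,c^N,\beta^N$ be the trained values, with $\beta^N$ shifted to have coordinate sum zero. The $c^N$ are bounded by (1). Hence all $u_j$ and $f_N$ are bounded uniformly in $N$. Since $\beta^N$ minimizes $L(f_N,\cdot)$, it is bounded too.

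Take any subsequence along which $(c^N,\beta^N)\to(c,\beta)$. The logits are bounded, so $c\ne0$. Almost surely, the empirical distribution of the frequencies converges weakly to $\rho$.

By Lemma 1 and the mapping theorem, the fraction of neurons with $Q_{c^N}(w_j)=0$ tends to zero. All other neurons, apart from at most $nK$, are given by (3). A second application of the mapping theorem gives $f_N(z_N)\to F_c(z)$ whenever $z_N\to z$. This is locally uniform convergence. In particular,

$$\lambda c_k=\mathbf e_{y_k}-\operatorname{softmax}(F_c(x_k)+\beta),\qquad\sum_kc_k=0.\tag{5}$$

**Step 4: Uniqueness.** By (5) and convexity,

$$L(f,\beta')\ge L(F_c,\beta)-\lambda\langle c,f-F_c\rangle.$$

Thus the value of $L+\frac\lambda2\|\cdot\|^2$ at $(f,\beta')$ exceeds its value at $(F_c,\beta)$ by at least

$$\frac\lambda2\big(\|f\|-\|F_c\|\big)^2+\lambda\big(\|f\|\|F_c\|-\langle c,f\rangle\big).$$

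By Lemma 1, this is positive unless $f=F_c$. So $F_c$ is the unique minimizer. Strict convexity determines $\beta$ up to a common shift, and (5) then determines $c$. All subsequences therefore have the same limit.

Finally, choose one point of each label. The corresponding vectors $\lambda c_k$ are the rows of $I-\Pi$, where $\Pi$ is a stochastic matrix with positive entries. The kernel of $I-\Pi$ consists of the constant vectors, so its rank is $K-1$. Every $c_k$ has coordinate sum zero, so the span has exactly this dimension. ∎

## C PROOF OF PROPOSITION 2

Define

$$P_c(\zeta)=\sum_{k,l}(c_k\cdot c_l)\zeta_k\zeta_l,\qquad q_c(\theta)=P_c(e^{i\theta_1},\dots,e^{i\theta_n}).$$

Then $Q_c(w)=q_c(w\cdot x_1,\dots,w\cdot x_n)$. A real zero of $q_c$ is **regular** if $dq_c$ has real rank two there.

**Lemma 2:** If the $c_k$ sum to zero and span at least a plane, then $q_c$ has a regular zero.

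**Proof:** Renumber so that $c_1,c_2$ are independent, and set $\zeta_k=1$ for $k\ge3$. Then

$$\sum_kc_k\zeta_k=c_1(\zeta_1-1)+c_2(\zeta_2-1).\tag{6}$$

Identify the span of $c_1,c_2$ isometrically with $\mathbb C$, so that their images $a_1,a_2$ have a real sum. Neither image is real. In these coordinates $P_c=AB$, where

$$A=a_1(\zeta_1-1)+a_2(\zeta_2-1),\qquad B=\bar a_1(\zeta_1-1)+\bar a_2(\zeta_2-1).$$

Choose $\zeta_j=\bar a_j/a_j\ne1$ for $j=1,2$. Then $A=0$. The vector (6) is nonzero, so $B\ne0$. The derivatives of $q_c$ in $\theta_1,\theta_2$ are $iB\bar a_1$ and $iB\bar a_2$, which are independent over $\mathbb R$. ∎

The next lemma holds for every $c$. This matters because the trained residuals depend on the points.

**Lemma 3:** Let $d\ge2$ and $n\ge3$. Suppose the points are generic, or that $n=3$ and they are not collinear. If $q_c$ has a regular zero, then $Q_c$ has a vortex.

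**Proof:** Renumber so that $\partial_1q_c,\partial_2q_c$ are independent at the zero $\theta^*$. Translating the data, or shifting all $\theta_k$ equally, only multiplies the functions by a unimodular factor. So assume $x_3=0$, and work in the hyperplane $\theta_3=0$. For $n=3$, the map $w\mapsto(w\cdot x_1,w\cdot x_2)$ is onto, and we are done.

Let $r=n-3\ge1$, and restrict $w$ to the first two coordinates. For such $w$ and $k\ge4$,

$$w\cdot x_k=\xi_k(w\cdot x_1)+\eta_k(w\cdot x_2).$$

The numbers $\xi_k,\eta_k$ are affine coordinates of the projected points with respect to the first three. Hence they are algebraically independent. The available phases form the plane $\psi=0$, where

$$\psi_k=\theta_k-\xi_k\theta_1-\eta_k\theta_2,\qquad k=4,\dots,n.$$

Near $\theta^*$, the zeros of $q_c$ are regular and form an analytic graph $\mathcal M$ over $(\theta_4,\dots,\theta_n)$.

*Claim: The Jacobian of $\psi|_{\mathcal M}$ does not vanish identically.*

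Consider the complex algebraic set

$$\{\zeta\in(\mathbb C^*)^n:\ \zeta_3=1,\ P_c(\zeta)=P_c(\zeta_1^{-1},\dots,\zeta_n^{-1})=0\}.$$

On the unit torus, the last two functions are $q_c$ and $\bar q_c$. Their Jacobian in $(\zeta_1,\zeta_2)$ is therefore nonzero at $\zeta^*=e^{i\theta^*}$. Near $\zeta^*$, the set is thus the complexification of $\mathcal M$. Let $V$ be its irreducible component through $\zeta^*$. It has dimension $r$, and its projection $\pi$ to $(\zeta_4,\dots,\zeta_n)$ is dominant.

A dominant map between irreducible complex varieties of equal dimension is a finite unramified covering over a nonempty Zariski open set. So $\pi$ is such a covering over $\{D\ne0\}$ for some nonzero polynomial $D$. Choose a torus $T=\{|\zeta_k|=R_k,\ k\ge4\}$ on which one monomial of $D$ exceeds the sum of the moduli of the others. Then $\Gamma=\pi^{-1}(T)$ is a compact oriented $r$-manifold without boundary in the smooth part of $V$.

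Put $\omega_k=d\zeta_k/(2\pi i\zeta_k)$ and

$$\Omega=\bigwedge_{k=4}^n(\omega_k-\xi_k\omega_1-\eta_k\omega_2).$$

The integral over $\Gamma$ of a wedge product of $r$ of the $\omega_k$ is the degree of a map from $\Gamma$ to the unit $r$-torus. So $\int_\Gamma\Omega$ is a polynomial in the $\xi_k,\eta_k$ with integer coefficients. Its constant term is $\deg\pi\ne0$. Algebraic independence gives $\int_\Gamma\Omega\ne0$.

The smooth part of $V$ is connected, so the holomorphic form $\Omega$ cannot vanish identically near $\zeta^*$. In the coordinates $\theta_4,\dots,\theta_n$, its coefficient is $(2\pi)^{-r}$ times the holomorphic extension of our Jacobian. A holomorphic function that vanishes on a real open set vanishes identically. This proves the claim.

It follows that $\psi$ maps an open part of $\mathcal M$ diffeomorphically onto an open subset of $\mathbb R^r$. By Kronecker's theorem, $2\pi(\mathbb Z^r+\mathbb Z\xi)$ is dense, so it meets this subset. Adding multiples of $2\pi$ to the coordinates of the corresponding point gives a zero of $q_c$ with $\psi=0$.

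At this zero, $\ker dq_c\cap\ker d\psi=\{0\}$. So $dq_c$ has rank two on the plane $\psi=0$, and we have found a vortex. ∎

**Lemma 4:** If $Q_c$ has a vortex, then $F_c$ satisfies (4).

**Proof:** Let $w_0$ be the vortex. Put $\Lambda=dQ_c(w_0)$ and $E_0=E_c(w_0)$. Since $dQ_c=2E_c\cdot dE_c$, we have $E_0\ne0$. The function $\varphi=\alpha_c\rho$ is bounded and integrable.

Suppose that $R\to\infty$, $w\to w_0$ and $R\,Q_c(w)\to0$. Then $R\,Q_c(w+v/R)\to\Lambda v$. Hence, for almost every $v$,

$$\varphi(w+v/R)\to\varphi_0(v):=\frac{\rho(w_0)}2\Big(E_0+\frac{\Lambda v}{|\Lambda v|}\bar E_0\Big).\tag{7}$$

The function $\varphi_0$ is homogeneous, so the support of its distributional Fourier transform is a cone. It is bounded and nonconstant, so it is not a polynomial, and the cone contains a nonzero point. We can therefore choose $\chi\in C_c^\infty(\{1<|x|<2\})$ with

$$\gamma:=\int\varphi_0(v)\hat\chi(v)\,dv\ne0,\qquad \hat\chi(v)=\int\chi(x)e^{-iv\cdot x}dx.$$

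By Fubini's theorem,

$$H_R(w):=\int F_c(x)\chi(x/R)e^{iw\cdot x}dx=\int\varphi(w+v/R)\hat\chi(v)\,dv.$$

By (7) and dominated convergence, there is $\epsilon>0$ such that $|H_R(w)|\ge|\gamma|/2$ whenever

$$R>1/\epsilon,\qquad|w-w_0|<\epsilon,\qquad|Q_c(w)|<\epsilon/R.$$

Since $Q_c$ is a submersion at $w_0$, this set of frequencies has volume at least a constant times $R^{-2}$. Plancherel's theorem gives the first bound in (4). The estimate $|H_R(w_0)|\le\|\chi\|_\infty\int_{A_R}|F_c|$ gives the second. The third follows from the first, since $A_R$ has volume $O(R^d)$. ∎

Proposition 1 and Lemmas 2 to 4 prove all the lower bounds.

For the upper bound, let $n=K=3$ and $x_3=0$, so that $Q_c=AB$ everywhere. At any zero of $A$, the numbers $a_1\zeta_1,a_2\zeta_2$ are two sides of a triangle with side lengths $|c_1|,|c_2|,|c_3|$. This triangle is nondegenerate, so the zero is regular. The same holds for $B$.

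The zero set of $Q_c$ is therefore a discrete periodic subset of a plane, times $\mathbb R^{d-2}$. Let $\delta(w)$ be the distance to it. By periodicity, $\delta$ is bounded, and $|A|,|B|$ are at least a constant times $\delta$. Hence

$$|\nabla^j\varphi|\le C'\delta^{-j}(1+|w|)^2\rho,\qquad j=0,1,2.$$

Multiply $\varphi$ by a smooth cutoff that is $0$ for $\delta\le1/R$ and $1$ for $\delta\ge2/R$, with $j$th derivatives $O(R^j)$. Call the product $\varphi_R$. Integration in polar coordinates around the zeros gives

$$\|\varphi-\varphi_R\|_2^2=O(R^{-2}),\qquad\|\nabla^2\varphi_R\|_2^2=O(R^2).$$

By Plancherel's theorem, $\int_{|x|\ge R}|F_c|^2=O(R^{-2})+R^{-4}O(R^2)=O(R^{-2})$. ∎

## D PROOF OF PROPOSITION 3

**The limiting problem.** On the unit torus $\mathbb T^n$, write

$$E_c(\zeta)=\sum_kc_k\zeta_k,\qquad a_c=\frac12\Big(E_c+\frac{P_c}{|P_c|}\bar E_c\Big).$$

Then $a_c(e^{i\theta}\zeta)=e^{i\theta}a_c(\zeta)$ and $a_c(\bar\zeta)=\overline{a_c(\zeta)}$. So the Fourier coefficients $\hat a_\nu$ of $a_c$ are real, and they vanish unless $\sum_k\nu_k=1$.

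Let $\mu_\sigma$ be the law of $(e^{i(w\cdot x_k+\theta)})_k$, with $w\sim\rho$ and an independent uniform $\theta$. Its $\nu$th Fourier coefficient is $G_\sigma(\sum_k\nu_kx_k)$ if $\sum_k\nu_k=0$, and zero otherwise. For generic points, $\mu_\sigma$ therefore converges to Haar probability measure. Unmarked integrals below use this measure.

As in Step 3, the solutions $(c^\sigma,\beta^\sigma)$ of (5) are bounded, and every limit point has $c\ne0$. We have $F_c(x_k)=\int a_c\bar\zeta_k\,d\mu_\sigma$. By the mapping theorem, every limit point solves (5) with $F_c(x_k)$ replaced by $\int a_c\bar\zeta_k$.

Lemma 1 and Step 4 apply unchanged to functions $a$ on the torus, with values $\Re\int a\bar\zeta_k$ and squared norm $\int\|a\|_*^2$. So the limit $c$ is unique.

This limiting problem is invariant under permutations within a class and under permutations of the classes. Uniqueness and the zero coordinate sums give

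$$c_k=t(\mathbf e_{y_k}-\mathbf 1/K),\qquad\hat a_{\mathbf e_k}=\kappa c_k,$$

for scalars $t>0$ and $\kappa$ that do not depend on $k$.

**The limiting measure.** Let $a'=\sum_{\nu\in S}\hat a_\nu\zeta^\nu$ be a finite part of the Fourier series of $a_c$, and put

$$F'(x)=\sum_{\nu\in S}\hat a_\nu G_\sigma(x-x_\nu).$$

Plancherel's theorem and the mapping theorem give

$$\frac{\|F-F'\|_2^2}{\|G_\sigma\|_2^2}=\int|a_{c^\sigma}-a'|^2\,d\mu_{\sigma/\sqrt2}\ \longrightarrow\ \int|a_c-a'|^2.$$

The right side is arbitrarily small for large $S$. The points $x_\nu$ are distinct, so the bumps of $F'$ separate as $\sigma\to\infty$. Consequently,

$$\frac{|F|^2\,dx}{\|G_\sigma\|_2^2}\ \longrightarrow\ \sum_\nu|\hat a_\nu|^2\delta_{x_\nu}$$

weakly, with convergence of the total mass.

By Lemma 1, that total mass is

$$\int|a_c|^2=\sum_kc_k\cdot\hat a_{\mathbf e_k}=\kappa\sum_k|c_k|^2=\kappa\int|E_c|^2.$$

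The training points carry $\kappa^2\sum_k|c_k|^2$, which is a fraction $\kappa$ of it. Since $|a_c|^2=\frac12(|E_c|^2+|P_c|)$,

$$\Delta_{K,m}=1-\kappa=\frac12\Big(1-\frac{\int|P_c|}{\int|E_c|^2}\Big).\tag{8}$$

This does not depend on $t$. We always have $|P_c|\le|E_c|^2$, with equality everywhere for $K=2$. For $K\ge3$, the inequality is strict near the zero from Lemma 2.

**Many points per label.** Let $K\ge3$. By the central limit theorem, $E_c/(t\sqrt m)$ converges in law to a standard complex Gaussian vector $Z$ in dimension $K-1$. The fourth moments are bounded, so the ratio in (8) tends to $\mathbb E|Z\cdot Z|/\mathbb E|Z|^2$.

The squared singular values $l_1>l_2$ of $[\Re Z,\Im Z]$ have the Wishart density, proportional to

$$(l_1l_2)^{(K-4)/2}(l_1-l_2)e^{-l_1-l_2}$$

(Muirhead, 1982). Thus $T=(l_1-l_2)/(l_1+l_2)=|Z\cdot Z|/|Z|^2$ is independent of $|Z|^2$, and

$$\Pr(T>t)=(1-t^2)^{K/2-1}.$$

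The limiting ratio is $\mathbb ET=\int_0^1\Pr(T>t)\,dt$. ∎

## E PROOF OF PROPOSITION 4

The residuals are bounded. On bounded time intervals, a neuron is therefore Lipschitz in the residual path, with a constant at most exponential in $|u(0)|$. This constant is integrable, so Picard iteration gives a unique global flow.

**Rescaling time.** For $l\ne y_k$, put $p_{kl}=\operatorname{softmax}(f_t(x_k))_l/Z$, where $Z$ makes these numbers sum to one. Use the time $\tau=\int Z\,dt$. It tends to infinity, since otherwise $f_t$ would stay bounded and $Z$ would stay bounded below.

Put $c_k(\tau)=r_k/Z=\sum_lp_{kl}(\mathbf e_{y_k}-\mathbf e_l)$. By assumption, $c(\tau)$ converges to some $c\ne0$, and so $p$ converges too. With $g_\tau(b)=\Re(e^{ib}E_{c(\tau)}(w))$, the equations become

$$\dot u=g_\tau(b),\qquad\dot b=u\cdot g_\tau'(b).$$

Fix $w$ with $Q_c(w)\ne0$, and let $g=\lim g_\tau$. If $b\to b_*$, then $u/\tau\to g(b_*)$ and $\dot b/\tau\to g(b_*)\cdot g'(b_*)$. The last number must vanish. So $b_*$ selects an axis of the ellipse.

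**Minor axes attract a null set.** Fix one of the countably many $b_*\in\mathbb R$ that select the minor axis. Then $|g(b_*)|=s'$ and $g'(b_*)=sv$, where $|v|=1$ and $s>s'$. Choose $\epsilon>0$ so that $a=s-2\epsilon$ satisfies $a>\epsilon$ and $a^2>s'^2+\epsilon$.

The difference $(\eta,\delta)$ of two solutions $(u,b)$ whose phases tend to $b_*$ satisfies

$$\dot\eta=n_1\delta,\qquad\dot\delta=n_2\cdot\eta-\tau h\delta,$$

where $n_1,n_2\to sv$ and $h\to s'^2$.

Let $S_T$ consist of those solutions with $b\to b_*$ and $|b-b_*|+|u/\tau-g(b_*)|\le\epsilon'$ for all $\tau\ge T$. For small $\epsilon'$ and large $T$, every pair in $S_T$ has $|n_i-sv|\le\epsilon$ and $h\le a^2$ after time $T$.

Suppose that two members of $S_T$ differ at time $T$ by a positive multiple of $(v,1)$. Write $\eta=\eta_1v+\eta_\perp$, with $\eta_\perp\perp v$. While $\delta\ge0$ and $\eta_1\ge|\eta_\perp|$, we have

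$$\dot\eta_1\ge a\delta,\qquad|\dot\eta_\perp|\le\epsilon\delta,\qquad\dot\delta\ge a\eta_1-a^2\tau\delta.$$

These inequalities keep the difference inside that cone. With equality, the first and third form a cooperative system with solutions $(\eta_1,\delta)=\mu(a\tau,1)$. Comparison gives $\delta\ge\mu$ for some $\mu>0$, contradicting $\delta\to0$.

At time $T$, the set $S_T$ thus meets each line in direction $(v,1)$ at most once. It is null by Fubini's theorem. The flow up to time $T$ is a diffeomorphism, so the corresponding initial values form a null set too. Take the union over large integers $T$ and over $b_*$.

**The limit.** Almost every neuron therefore satisfies $ue^{-ib}/\tau\to\alpha_c(w)$. Dominated convergence gives $f_t/\tau\to F_c$ uniformly.

The loss decreases, so the probabilities of the correct labels stay bounded below. Hence $Zp_{kl}$ is comparable to $\exp(f_t(x_k)_l-f_t(x_k)_{y_k})$. The limit of $p$ is thus supported on the pairs that attain $M(F_c)$. By Lemma 1,

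$$M(F_c)=\langle c,F_c\rangle=\|F_c\|^2,\qquad M(f)\le\langle c,f\rangle\le\|f\|\|F_c\|.\tag{9}$$

This proves optimality. The equality case of Lemma 1 gives uniqueness.

**Part (a).** Symmetry and uniqueness of the flow give $p_{kl}=1/6$ at all times. So $c$ is constant, and the $c_k$ sum to zero and span a plane. Appendix C then gives all the bounds for $F_c$. It remains to show that the phases converge.

The analytic function $|E_c|^4-|Q_c|^2$ is positive at a vortex. Hence $s>s'>0$ for almost every $w$. For such $w$, put $h=u\cdot g(b)$. Then

$$\dot h=|g|^2+\dot b^2\ge s'^2,\qquad\frac d{d\tau}\big(\dot b^2-|g|^2\big)=-2h\dot b^2.$$

Eventually $h\ge1$. So $\dot b^2-|g|^2$ converges, $\dot b$ is bounded, and $\int\dot b^2d\tau<\infty$.

The function $\dot b^2$ is the sum of a convergent continuous function and a Lipschitz function. It is therefore uniformly continuous and, being integrable, tends to zero. Thus $|g(b)|^2$ converges. By (2), its level sets in $b$ are discrete, so $b$ converges.

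**Part (b).** Let $c^\circ$ correspond to uniform $p$. It suffices to show that $c^\sigma\to c^\circ$. The computation of the limiting measure in appendix D then applies. Also, the regular zero of $q_{c^\circ}$ persists under small changes of $c$, so Lemmas 3 and 4 give (4).

Every limit point $c$ satisfies (9) on the torus, by the mapping theorem. By symmetry, so does $c^\circ$. The maximizer is unique, and the optimal margin equals both norms. Hence $a_c=a_{c^\circ}$ almost everywhere.

Since $a_c\cdot a_c=s^2P_c/|P_c|$, the phases of $P_c$ and $P_{c^\circ}$ agree almost everywhere. By continuity, $D=E_c-E_{c^\circ}$ then satisfies

$$D+\frac{P_{c^\circ}}{|P_{c^\circ}|}\bar D=0\qquad\text{wherever }P_{c^\circ}\ne0.$$

At a point $\zeta\in\{\pm1\}^n$ with $E_{c^\circ}(\zeta)\ne0$, the number $P_{c^\circ}$ is positive and $D$ is real. So $D(\zeta)=0$.

The linear map $E_{c^\circ}$ has rank at least two, so these points make up at least three quarters of $\{\pm1\}^n$. A nonzero linear map vanishes on at most half of that set. Therefore $D=0$ and $c=c^\circ$. ∎
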